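\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\p}{\mathfrak p}
\newcommand{\T}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sample Complexity of S-Rectangular Distributionally Robust\\ Reinforcement Learning: Actions Are a Second-Order Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning an $\epsilon$-optimal policy from a simulator takes order $SA\epsilon^{-2}$ samples in a Markov decision process with $S$ states and $A$ actions. The best bounds for distributionally robust models contain the same product. We show that it is not the minimax rate when the ambiguity set is an S-rectangular Kullback--Leibler (KL), $\chi^2$ or Cressie--Read ball. For every positive budget of the adversary, the number of actions disappears from the $\epsilon^{-2}$ term. Let $H$ be the effective horizon and $\p$ the smallest positive transition probability. For KL balls with budget $\delta A$ per state, $\delta\le\p$, enough actions and small $\epsilon$, the minimax sample complexity is
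$\tilde\Theta\big(SH^4\p^{-1}\epsilon^{-2}+SAH^2\delta^{-1}\epsilon^{-1}\big)$.
The best previous upper bound was $\tilde O(SAH^4\p^{-1}\epsilon^{-2})$. We also determine the minimax rate for small total budgets. In that regime adaptive sampling is necessary: at high accuracy, every sampling plan fixed in advance loses a factor of $A$, up to logarithms.
\end{abstract}

\section{Introduction}

A policy trained by reinforcement learning (RL) in a simulator is eventually run somewhere else. Distributionally robust RL (DR-RL) prepares for this by letting an adversary perturb the transition probabilities and maximizing the worst-case reward. The basic statistical question is how many simulator calls this takes.

Write $H=(1-\gamma)^{-1}$, where $\gamma$ is the discount factor. Without an adversary, the answer is $\tilde\Theta(SAH^3\epsilon^{-2})$ \cite{azar,aky}. Wang, Si, Blanchet and Zhou \cite{wsbz} proved the bound $\tilde O(SAH^4\p^{-3}\epsilon^{-2})$ for small KL balls. Their adversary is \emph{SA-rectangular}: it has a separate budget for each state-action pair. The other standard model is \emph{S-rectangular} \cite{wkr}. There the adversary has one budget per state and must divide it among the actions before seeing which action is drawn.

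The known bounds for both models are at least proportional to $SA\epsilon^{-2}$. We ask: \textit{must a robust learner pay $\epsilon^{-2}$ samples for every action?}

\subsection{Our Motivation}

One aim of \cite{wsbz} was to understand how the cost of robust learning relates to that of classical learning as the adversary weakens. An upper bound that stays finite in this limit leaves open whether the two costs agree at a positive budget. For S-rectangular KL balls, Li, Wang and Si \cite{lws} obtained $\tilde O(SAH^4\p^{-1}\epsilon^{-2})$. This matches the classical rate in $S$, $A$ and $\epsilon$, and is presented there as near-optimal.

The classical lower bound, however, hides one slightly better action among $A$ candidates. Against an S-rectangular adversary, finding that action is worth little, because a policy that commits to it attracts the entire budget. The true rate could therefore be smaller.

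\subsection{Our Contributions}

We prove that it is smaller, and we identify it. Let $\sigma$ be the budget per state. When $\gamma$, $\sigma$ and $\p$ are fixed in the range of our lower bound, the minimax sample complexity is
\[
\tilde\Theta\Big(\frac{S}{\epsilon^2}+S\min\Big\{\frac{A}{\epsilon^2},\frac{A^2}{\epsilon}\Big\}\Big).
\]
At high accuracy, robust learning is thus easier than classical learning by a factor of $A$.

Theorem \ref{thm:upper} gives an upper bound for every budget and every Cressie--Read divergence of order at least one. For KL it is never worse than the bound of \cite{lws}, up to logarithms. Theorem \ref{thm:lower} gives lower bounds for adaptive and non-adaptive sampling. The bounds match in all parameters in two regimes (Corollary \ref{cor}). Table \ref{tab} shows the customary normalization $\sigma=\delta A$.

\begin{table}[ht]\centering
\begin{tabular}{lll}\toprule
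Bound & Sample complexity & Origin\\\midrule
Upper & $\tilde O(S^2A^2H^4\p^{-2}\delta^{-2}\epsilon^{-2})$ & \cite{yzz}\\
Upper & $\tilde O(SAH^4\p^{-1}\epsilon^{-2})$ & \cite{lws}\\\midrule
Upper & $\tilde O(SH^4\p^{-1}\epsilon^{-2}+SAH^2\delta^{-1}\epsilon^{-1})$ & Theorem \ref{thm:upper}\\
Lower & $\tilde\Omega(SH^4\p^{-1}\epsilon^{-2}+SAH^2\delta^{-1}\epsilon^{-1})$ & Theorem \ref{thm:lower}\\\bottomrule
\end{tabular}
\caption{S-rectangular KL balls with budget $\delta A$, in the regime of Corollary \ref{cor}(b).}\label{tab}
\end{table}

\subsection{Literature Review}

\textbf{Sample Complexity of DR-RL:} For SA-rectangular sets, see \cite{wsbz}, the total variation and $\chi^2$ bounds of \cite{shi}, and the recent KL bounds of \cite{wdbz}. S-rectangular divergence balls were analyzed in \cite{yzz} and in \cite{lws}, which is the closest earlier work. Norm balls were treated in \cite{clavier}. The last three papers sample all actions equally.

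\textbf{Robustness and Regularization:} S-rectangular ambiguity is known to regularize the policy \cite{dgm}, and explicit KL regularization is known to yield $\epsilon^{-1}$ rates in bandits \cite{zhao}. Here the regularizer depends on the unknown model, and it vanishes on actions with deterministic outcomes. This is why an $\epsilon^{-2}$ term survives.

\textbf{Techniques:} Splitting the S-rectangular Bellman update into one projection per action is a computational device of Ho, Petrik and Wiesemann \cite{hpw}, which we put to statistical use. We also use divergence duality \cite{dn}, Neyman allocation \cite{neyman}, offset inequalities in the spirit of \cite{lrs}, and error-halving epochs as in \cite{wain,wsbz}. The total variance argument comes from \cite{azar} and the absorbing-state argument from \cite{aky}. Both were adapted to robust models in \cite{shi}.

\section{Distributionally Robust Reinforcement Learning}

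\subsection{S-Rectangular Divergence Constrained DR-RL}

Consider a Markov decision process (MDP) with $S$ states, $A$ actions, discount factor $\gamma\in(0,1)$ and a known reward function $r(s,a,s')\in[0,1]$. A simulator call at $(s,a)$ returns an independent draw from the unknown distribution $P_{s,a}$. We write $P[f]$, $\sd_P(f)$ and $\|f\|_P$ for the mean, standard deviation and $L^2$ norm under $P$.

\begin{assumption}[Minimum Support Probability]\label{as}
Every nonzero $P_{s,a}(s')$ is at least a known number $\p>0$.
\end{assumption}

Fix $k\ge1$. The Cressie--Read divergence is $D(Q\|P)=P[\phi(dQ/dP)]$ if $Q\ll P$ and $+\infty$ otherwise, where
\[
\phi(t)=\frac{t^k-1-k(t-1)}{k(k-1)}\quad(k>1),\qquad \phi(t)=t\log t-t+1\quad(k=1).
\]
Thus $k=1$ gives KL and $k=2$ gives $\chi^2$. Throughout, $c$ and $C$ are positive constants that depend only on $k$, and $\asymp$ means equality up to such constants.

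Given a budget $\sigma>0$, the ambiguity set at $s$ is
$\mathcal P_s=\{(Q_a)_a:\sum_aD(Q_a\|P_{s,a})\le\sigma\}$.
For a stationary randomized policy $\pi$, define
\[
\T^\pi v(s)=\min_{Q\in\mathcal P_s}\sum_a\pi(a|s)\,Q_a[r(s,a,\cdot)+\gamma v],\qquad \T v(s)=\max_\pi\T^\pi v(s).
\]
These operators are monotone $\gamma$-contractions. Their fixed points $v^\pi,v^*\in[0,H]^S$ are the robust value of $\pi$ and the optimal robust value. A policy $\pi^*$ that is greedy for $v^*$ is optimal \cite{wkr}. We write $\hT^\pi$ and $\hT$ for the operators centered at empirical distributions $\hat P_{s,a}$.

\begin{definition}
$N^*$ is the least $N$ for which some algorithm, using at most $N$ simulator calls, returns a stationary policy with $\|v^*-v^\pi\|_\infty\le\epsilon$ with probability at least $0.9$ on every instance satisfying Assumption \ref{as}. $N^*_{\rm na}$ is the same quantity for \emph{non-adaptive} algorithms, which fix the number of calls at each pair in advance.
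\end{definition}

\subsection{Dual and Budget Formulations}

Let $Y^v_{s,a}(s')=r(s,a,s')+\gamma v(s')-v(s)$. The budget needed to make the mean of a function $Y$ nonpositive is
\[
b(P,Y)=\inf\{D(Q\|P):Q[Y]\le0\}\in[0,\infty].
\]
The conjugate of $\phi$ on $[0,\infty)$ is $\phi^*(u)=(g(u)^2-1)/k$. Here $g(u)=(1+(k-1)u)_+^{k/(2k-2)}$ for $k>1$, and $g(u)=e^{u/2}$ for $k=1$. The \emph{dual functional} of $(P,Y)$ is
\[
\ell(\lambda,\mu)=\mu-P[\phi^*(\mu-\lambda Y)],\qquad \lambda\ge0,\ \mu\in\mathbb R .
\]
The following lemma is proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:dual}
(i) For all $Q\ll P$, $\lambda\ge0$ and $\mu$,
\[
D(Q\|P)+\lambda Q[Y]-\ell(\lambda,\mu)\ge c\,\big\|(dQ/dP)^{k/2}-g(\mu-\lambda Y)\big\|_P^2 .
\]
In particular, $h^2(Q,P):=\sum_{s'}(\sqrt{Q(s')}-\sqrt{P(s')})^2\le C\min\{D(Q\|P),1\}$.

(ii) $b(P,Y)=\sup_{\lambda\ge0,\mu}\ell(\lambda,\mu)$.

(iii) If $\ell_a$ is the dual functional of $(P_{s,a},Y^v_{s,a})$, then
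\[
(v-\T^\pi v)(s)=\inf_{\Lambda>0,\ \mu\in\mathbb R^A}\frac{\sigma-\sum_a\ell_a(\Lambda\pi(a|s),\mu_a)}{\Lambda}.
\]

(iv) If $\T v(s)\le v(s)$, then $\sum_ab(P_{s,a},Y^v_{s,a})\le\sigma$.
\end{lemma}

\section{Budget-Weighted Sampling and Its Optimality}

The bounds are expressed through three quantities:
\[
\bs=\min\{\sigma,1\},\qquad \kappa=1+\bs/\p,\qquad \tau=\frac{\epsilon}{\sqrt{H^3+\bs H^4}} .
\]
For every budget, $\kappa\tau^{-2}\le4H^4\p^{-1}\epsilon^{-2}$. For a failure probability $\eta$, put $\iota=\log^3(3SAH/(\p\epsilon\eta))$. A tilde hides powers of $\iota$.

\subsection{The Algorithm}

Algorithm \ref{alg} gives extra samples to the actions on which the adversary must spend its budget. For a sufficiently large constant $C_0=C_0(k)$, its parameters are
\begin{gather}
n_0=\bigg\lceil C_0\,\iota\bigg(\frac{H^2}{\p}+\frac{\kappa}{A\tau^2}+\min\Big\{\frac{\kappa}{\tau^2},\frac{A+H+\sigma/\p}{\tau\sqrt{\sigma(1+\sigma)}}\Big\}\bigg)\bigg\rceil,\label{eq:n0}\\
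\zeta=\iota/n_0,\qquad L=\lceil\log_2(H/\epsilon)\rceil,\qquad \rho_l=2^{-l}H,\qquad y(b)=\sqrt{b(1+b/\p)} .\notag
\end{gather}

\begin{algorithm}[ht]\caption{Budget-Weighted Sampling}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} $\hat v_0\equiv0$ and $n(s,a)=n_0$ for all $(s,a)$.
\FOR{$l=0,\dots,L-1$}
\STATE At each pair, draw $n_0$ fresh pilot samples, with empirical distribution $\tilde P_{s,a}$.
\STATE Set $w_l(s,a)=y\big(\zeta+\min\{\sigma,\ b(\tilde P_{s,a},Y^{\hat v_l}_{s,a}-4\rho_l)\}\big)$.
\STATE Increase $n(s,a)$ by $\lceil An_0\,w_l(s,a)/\sum_{a'}w_l(s,a')\rceil$.
\STATE At each pair, draw $n(s,a)$ fresh samples, with empirical distribution $\hat P_{s,a}$.
\STATE Let $\hat v_{l+1}$ be the fixed point of $\hT$, and choose $\hat\pi_{l+1}$ with $\hT^{\hat\pi_{l+1}}\hat v_{l+1}=\hat v_{l+1}$.
\ENDFOR
\RETURN $\hat v_L$ and $\hat\pi_L$.
\end{algorithmic}
\end{algorithm}

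\begin{proposition}\label{prop:epochs}
Let Assumption \ref{as} hold and let $\epsilon,\eta\in(0,1]$. With probability at least $1-\eta$, both $\|\hat v_l-v^*\|_\infty$ and $\|v^{\hat\pi_l}-v^*\|_\infty$ are at most $\rho_l$ for all $1\le l\le L$.
\end{proposition}

The proof is in Appendix \ref{app:alg}. Counting samples gives the main upper bound.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as} hold, and let $\sigma>0$ and $\epsilon,\eta\in(0,1]$. With probability at least $1-\eta$, Algorithm \ref{alg} returns an $\epsilon$-accurate value function and an $\epsilon$-optimal policy. The number of samples it uses is
\[
\tilde O\bigg(\frac{S\kappa}{\tau^2}+SA\min\Big\{\frac{\kappa}{\tau^2},\frac{A+H+\sigma/\p}{\tau\sqrt{\sigma(1+\sigma)}}\Big\}+\frac{SAH^2}{\p}\bigg).
\]
Moreover, $N^*_{\rm na}=\tilde O(SA\kappa\tau^{-2}+SAH^2/\p)$.
\end{theorem}
\begin{proof}
We have $\rho_L\le\epsilon$, and the algorithm draws $O(L^2SAn_0)$ samples. The non-adaptive bound is proved at the end of Appendix \ref{app:alg}.
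\end{proof}

\subsection{Lower Bounds and Minimax Rates}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Suppose that $\gamma\ge0.95$, $S\ge3$, $A\ge2$, $\sigma\le cA$, $\p\le c(H^{-1}+\bs)$ and $\epsilon\le c\sqrt{\bs}$. Put $\nu=H$ if $\p\le c/H$, and $\nu=1$ otherwise. Then
\[
\text{(i)}\ \ N^*\ge\frac{cS}{\log^2H}\bigg(\frac1{\tau^2}+A\min\Big\{\frac{\nu H^2}{\epsilon^2},\frac{A}{\tau\sqrt{\sigma(1+\sigma)}}\Big\}\bigg),
\qquad
\text{(ii)}\ \ N^*_{\rm na}\ge\frac{cSA}{(1+\sigma)\tau^2\log^2H}.
\]
(iii) If also $k=1$, $\sigma\ge\log^2(1/\p)$ and $\epsilon\le c/\log(1/\p)$, then $N^*\ge cSH^4/(\p\epsilon^2\log^2(H/\p))$.
\end{theorem}

The proof is in Appendix \ref{app:lower}.

\begin{corollary}\label{cor}
Let $\gamma\ge0.95$, $S\ge3$ and $A\ge2$.

(a) For any $k\ge1$, if $\sigma\le\p\le c/H$ and $\epsilon\le c\sqrt{\sigma/H}$, then
\[
N^*=\tilde\Theta\bigg(\frac{SH^3}{\epsilon^2}+S\min\Big\{\frac{AH^3}{\epsilon^2},\frac{A^2H^{3/2}}{\sqrt\sigma\,\epsilon}\Big\}\bigg),
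\qquad N^*_{\rm na}=\tilde\Theta\Big(\frac{SAH^3}{\epsilon^2}\Big).
\]

(b) For KL balls with $\sigma=\delta A\ge\log^2(1/\p)$, if $\delta\le\p\le c$ and $\epsilon\le c\delta$, then
\[
N^*=\tilde\Theta\Big(\frac{SH^4}{\p\,\epsilon^2}+\frac{SAH^2}{\delta\,\epsilon}\Big).
\]
For any $k\ge1$, the same formula holds up to a factor $1/\p$ whenever $\sigma=\delta A\ge1$, $\delta\le c$, $\p\le c$ and $\epsilon\le c\delta$.
\end{corollary}
\begin{proof}
In (a) we have $\kappa\le2$, $\tau\asymp\epsilon H^{-3/2}$ and $\tau\le\sqrt\sigma/H^2$. Hence $H^2/\p\le1/(\tau\sqrt\sigma)\le\tau^{-2}$, so the last term of Theorem \ref{thm:upper} is absorbed. The term $AH/(\tau\sqrt\sigma)$ is at most $A^2/(\tau\sqrt\sigma)$ if $A\ge H$, and at most $\tau^{-2}$ otherwise. What remains matches Theorem \ref{thm:lower}(i) and (ii).

In (b) we have $\tau\asymp\epsilon/H^2$ and $\epsilon\le\delta$. Theorem \ref{thm:upper} gives $\tilde O(SH^4\p^{-1}\epsilon^{-2}+SAH^2(\delta^{-1}+\p^{-1})\epsilon^{-1})$. The minimum in Theorem \ref{thm:lower}(i) has order $H^2/(\delta\epsilon)$. For KL, part (iii) supplies the factor $1/\p$ in the first term.
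\end{proof}

Part (a) shows where robust and classical learning separate. The classical rate persists up to $\sigma\asymp A^2\epsilon^2/H^3$. The full factor $A$ is saved once $\sigma\ge A^4\epsilon^2/H^3$.

\begin{remark}
Outside the regimes of Corollary \ref{cor}, the two theorems can differ by factors depending on $H$, $\sigma$ and $\p$. We do not close that gap. Unlike the algorithms of \cite{wsbz}, Algorithm \ref{alg} is model-based. It is also essential that the adversary controls all of the unknown randomness. Noisy rewards outside the ambiguity set would restore the bandit lower bound of order $A\epsilon^{-2}$.
\end{remark}

\subsection{Overview of the Analysis}

The Bellman update at a state is the lowest level at which the budgets $b_a$ of the actions sum to at most $\sigma$. The error of the empirical budget $\hat b_a$ splits into two parts. The first has mean zero and size $y(b_a)/\sqrt{n_a}$, where $n_a$ is the sample size. The second has order $1/n_a$.

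The update involves a sum over actions, where the classical update takes a maximum. The independent mean-zero parts therefore average out. With $n_a$ proportional to $y(b_a)$, they cost as much as estimating a single action. The second parts add up and produce the $\epsilon^{-1}$ term.

The allocation depends on the unknown $v^*$, and $b_a$ can be arbitrarily sensitive to the value function. However, a sensitive budget forces a large dual multiplier. By Lemma \ref{lem:dual}(iii), an error in such a budget has little effect on the value.

\appendix

\section{The Empirical Robust Bellman Operator}

This appendix states the three estimates behind the upper bound. Proposition \ref{prop:step} is proved in Appendix \ref{app:step}, and the two lemmas in Appendix \ref{app:tech}. The constants $c$ and $C$ never depend on $C_0$. For $v\in[0,H]^S$, define
\[
\omega^v_{s,a}=\sd_{P_{s,a}}(Y^v_{s,a})+\sqrt{\bs}\,H,\qquad \omega^{v,\pi}(s)=\sum_a\pi(a|s)\,\omega^v_{s,a}.
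\]

\begin{lemma}[Error propagation]\label{lem:tv}
There is $\theta\in(0,1/100]$, depending only on $k$, with the following property. If $v\in[0,H]^S$ and $v\le\T^\pi v+\theta\tau\omega^{v,\pi}+e$ for a number $e\ge0$, then $v\le v^\pi+\epsilon/20+2He$. The same holds for $\hT^\pi$ and its fixed point, provided $\hat P_{s,a}\ge P_{s,a}/2$ for all $(s,a)$.
\end{lemma}

Fix this $\theta$, and put $\eta'=\theta\epsilon\eta/(10LSAH^2)$.

\begin{lemma}[One action]\label{lem:one}
Fix $P=P_{s,a}$ and a function $Y$, and let $\hat P$ be formed from $n\ge n_0$ samples. Let $b,\ell$ be the budget and dual functional of $(P,Y)$, and let $\hat b,\hat\ell$ be those of $(\hat P,Y)$. If $b<\infty$, let $Q_*$ attain it and put
\[
g_*=(dQ_*/dP)^{k/2},\qquad \xi=(P-\hat P)[g_*^2]/k .
\]
Then $\|g_*^2-1\|_P\le Cy(b)$. Moreover, the following hold with probability at least $1-\eta'$.

(i) $|\hat P-P|\le C\sqrt{\zeta/\p}\,P\le P/2$ entrywise, and $|(\hat P-P)[Y]|\le C\sqrt\zeta\,\sd_P(Y)$. In particular, $b$ is finite if and only if $\hat b$ is.

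(ii) If $b<\infty$, then $\hat b+\zeta\asymp b+\zeta$. Also, for all $(\lambda,\mu)$, the excess $E=b-\ell(\lambda,\mu)$ satisfies
\[
|\hat\ell-\ell-\xi|\le C\sqrt{\zeta(1+b/\p)E}+C\sqrt{\zeta/\p}\,E,\qquad E\le2(\hat b-\hat\ell)+C\zeta(1+b/\p).
\]
\end{lemma}

Call epoch $l$ \emph{well prepared} if, for all $j\le l$ and all $(s,a)$,
\begin{equation}\label{eq:prep}
\|\hat v_j-v^*\|_\infty\le\rho_j
\quad\text{and}\quad
w_j(s,a)\asymp y\big(\zeta+b(P_{s,a},Y^{\hat v_j}_{s,a}-4\rho_j)\big).
\end{equation}
The implied constants are those of Lemma \ref{lem:one}(ii).

\begin{proposition}\label{prop:step}
Suppose epoch $l$ is well prepared. Fix $s$ and $v\in[0,H]^S$, and put
\[
\varrho=\max\{\rho_l,\|v-v^*\|_\infty\},\qquad e^\pi=\theta\tau\omega^{v,\pi}(s)+\theta\varrho/H .
\]
With probability at least $1-(A+1)\eta'$ over the samples forming $(\hat P_{s,a})_a$, we have $\hat P_{s,a}\ge P_{s,a}/2$ for all $a$, and the following hold for all $\pi$.

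(i) If $\T v(s)\le v(s)$, then $(v-\hT^\pi v)(s)\le2(v-\T^\pi v)(s)+e^\pi$.

(ii) If $\hT v(s)\le v(s)$, then $(v-\T^\pi v)(s)\le2(v-\hT^\pi v)(s)+e^\pi$.

If $n_0\ge C_0\iota\kappa/\tau^2$, the conclusions hold with $\varrho=0$ for any fixed sample sizes $n(s,a)\ge n_0$.
\end{proposition}

\section{Proofs for the Analysis of the Algorithm}\label{app:alg}

\begin{proof}[Proof of Proposition \ref{prop:epochs}]
We use induction on $l$, starting from $\|\hat v_0-v^*\|_\infty\le H$. Condition on the past. Suppose that \eqref{eq:prep} holds for $j<l$ and that $\|\hat v_l-v^*\|_\infty\le\rho_l$.

Then $Y^{\hat v_l}_{s,a}-4\rho_l\le Y^{v^*}_{s,a}$, so the budget in \eqref{eq:prep} is at most $\sigma$ by Lemma \ref{lem:dual}(iv). Apply Lemma \ref{lem:one}(ii) to the pilot samples. Since $y$ is increasing and $y(tb)\le ty(b)$ for $t\ge1$, epoch $l$ is well prepared except with probability $SA\eta'$.

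Write $\hat v=\hat v_{l+1}$, $\hat\pi=\hat\pi_{l+1}$, $\rho=\rho_l\ge\epsilon$ and $x=\|\hat v-v^*\|_\infty$. Proposition \ref{prop:step}(i), applied at every state with $v=v^*$ and $\pi=\pi^*$, gives
\[
v^*\le\hT^{\pi^*}v^*+\theta\tau\omega^{v^*,\pi^*}+\theta\rho/H .
\]
The fixed point of $\hT^{\pi^*}$ is at most $\hat v$. Lemma \ref{lem:tv} therefore yields
\begin{equation}\label{eq:low}
v^*\le\hat v+0.07\rho .
\end{equation}

For the other direction, take a grid in $[0,H]$ that contains both endpoints, has mesh at most $\alpha=\theta\epsilon/H$, and has at most $H/\alpha+2$ points. For a state $s$ and a grid point $z$, let $v^{s,z}$ be the fixed point of the operator that equals $z$ at $s$ and $\hT$ elsewhere. This vector is independent of the current samples at $s$. We may therefore apply Proposition \ref{prop:step} to every pair $(s,v^{s,z})$.

Given $s$, let $z$ be the smallest grid point with $z\ge\hat v(s)$, and let $v=v^{s,z}$. Monotonicity and contraction give $0\le v-\hat v\le z-\hat v(s)\le\alpha$. Hence $\hT v(s)\le z=v(s)$ and $(v-\hT^{\hat\pi}v)(s)\le\alpha$. Also $\omega^{v,\hat\pi}\le\omega^{\hat v,\hat\pi}+\alpha$. By Proposition \ref{prop:step}(ii),
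\[
(\hat v-\T^{\hat\pi}\hat v)(s)\le\alpha+(v-\T^{\hat\pi}v)(s)\le\theta\tau\omega^{\hat v,\hat\pi}(s)+\theta(5\rho+x)/H .
\]
Lemma \ref{lem:tv} now gives $\hat v\le v^{\hat\pi}+0.15\rho+0.02x$. Combining this with \eqref{eq:low} and $v^{\hat\pi}\le v^*$, we obtain $x\le0.16\rho$ and $\|v^*-v^{\hat\pi}\|_\infty\le\rho/2$.

The epoch fails with probability at most $SA\eta'+S(H/\alpha+3)(A+1)\eta'\le\eta/L$. A union bound over the epochs completes the proof.
\end{proof}

For the non-adaptive bound in Theorem \ref{thm:upper}, take $n_0=\lceil 2C_0\iota(\kappa\tau^{-2}+H^2/\p)\rceil$, draw $n_0$ samples at every pair, and solve the empirical model once. By the last sentence of Proposition \ref{prop:step}, the argument above applies with $\rho=\epsilon$.

\section{Proof of Proposition \ref{prop:step}}\label{app:step}

We drop $s$ and $v$ from the notation. Thus $Y_a$, $\omega_a$, $n_a$, $b_a$, $\ell_a$ and $\xi_a$ refer to action $a$. We work on the events of Lemma \ref{lem:one} for all $a$.

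If all $b_a$ are finite, we also require
\begin{equation}\label{eq:bern}
\Big|\sum_a\xi_a\Big|\le C\Big(\iota\sum_a\frac{y(b_a)^2}{n_a}\Big)^{1/2}.
\end{equation}
This holds with probability at least $1-\eta'$ by Bernstein's inequality. Indeed, each sample of action $a$ contributes an independent centered term, with variance at most $Cy(b_a)^2/n_a^2$ and magnitude at most $Cy(b_a)/(n_a\sqrt\p)$. The magnitude term is absorbed because $n_a\p\ge\iota$.

\paragraph{Reduction to a dual inequality.}
Let the superscript $\circ$ denote true quantities in part (i) and empirical quantities in part (ii). By Lemma \ref{lem:dual}(iv), $\sum_ab_a^\circ\le\sigma$. In particular, all $b_a$ are finite.

Take any $\Lambda>0$, $\pi$ and $\mu$, and evaluate the dual functionals at $(\lambda_a,\mu_a)$ with $\lambda_a=\Lambda\pi(a|s)$. Put
\[
E_a=b_a-\ell_a,\qquad E_a^\circ=b_a^\circ-\ell_a^\circ,\qquad E^\circ=\sigma-\sum_a\ell_a^\circ\ge\sum_aE_a^\circ,\qquad W=\sum_a\lambda_a\omega_a .
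\]
All of these are nonnegative. We will show that
\begin{equation}\label{eq:goal}
\Big|\sum_a(\hat\ell_a-\ell_a)\Big|\le CC_0^{-1/2}M,\qquad M:=E^\circ+\tau W+\varrho\Lambda/H .
\end{equation}
Choose $C_0$ so that $CC_0^{-1/2}\le\theta$. Both $\sigma-\sum_a\ell_a$ and $\sigma-\sum_a\hat\ell_a$ are then at most $2E^\circ+\Lambda e^\pi$. Dividing by $\Lambda$ and taking the infimum in Lemma \ref{lem:dual}(iii) proves the proposition.

We need one preliminary bound. If $Y$ has range at most $H$, write $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and center $Y$ under $P$. This gives $|(Q-P)[Y]|\le2h(Q,P)\sd_P(Y)+h^2(Q,P)H$. Apply it to $P_a^\circ$ and the distribution attaining $b_a^\circ$. Together with Lemma \ref{lem:dual}(i) at $Q=P_a^\circ$, we get
\begin{equation}\label{eq:mean}
\ell_a^\circ\le\lambda_aP_a^\circ[Y_a]\le C\lambda_a\omega_a\sqrt{\min\{b_a^\circ,1\}}\le C\sqrt{\bs}\,\lambda_a\omega_a .
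\end{equation}
Note also that $\zeta/\p\le1/(C_0H^2)$, by \eqref{eq:n0}.

\paragraph{Case 1: $n_0\ge C_0\iota\kappa/\tau^2$.}
Let $u_a=\mu_a-\lambda_aY_a$ and $\psi_a=\phi^*(u_a)-u_a\ge0$. Then
\[
\hat\ell_a-\ell_a=(\hat P_a-P_a)[\lambda_aY_a-\psi_a],\qquad
P_a^\circ[\psi_a]=\lambda_aP_a^\circ[Y_a]-\ell_a^\circ\le C\sqrt{\bs}\,\lambda_a\omega_a+E_a^\circ .
\]
By Lemma \ref{lem:one}(i), $\sum_a|\hat\ell_a-\ell_a|\le C\sqrt{\zeta\kappa}\,W+C\sqrt{\zeta/\p}\,E^\circ$. This proves \eqref{eq:goal} with $\varrho=0$, and it does not use \eqref{eq:prep}.

\paragraph{Case 2: $n_0<C_0\iota\kappa/\tau^2$.}
The minimum in \eqref{eq:n0} is now its second entry. Since $A+\sigma/\p\ge\kappa$, this forces $\tau\le\sqrt{\sigma(1+\sigma)}$. As $\tau\le1$, it follows that $\tau\le\sqrt{2\bs}$.

Summing \eqref{eq:mean} gives $\sigma\le E^\circ+C\sqrt{\bs}\,W$. Multiply this by $\tau\sqrt{(1+\sigma)/\sigma}$, which is at most $\tau\sqrt{2/\bs}\le2$. Using \eqref{eq:n0}, we obtain
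\begin{equation}\label{eq:beta}
\beta:=\zeta(A+H+\sigma/\p)\le C_0^{-1}\tau\sqrt{\sigma(1+\sigma)}\le CM/C_0 .
\end{equation}

\emph{Second-order terms.} Lemma \ref{lem:one}(ii) gives $b_a\le C(b_a^\circ+\zeta)$. Hence $\zeta\sum_a(1+b_a/\p)\le C\beta$, and so $\sum_aE_a\le2E^\circ+C\beta\le CM$. By the same lemma and Cauchy--Schwarz,
\[
\sum_a|\hat\ell_a-\ell_a-\xi_a|\le C\sqrt{\beta M}+C\sqrt{\zeta/\p}\,M\le CC_0^{-1/2}M .
\]

It remains to bound the right side of \eqref{eq:bern}. Let $j\le l$ be the largest index with $\rho_j\ge\|v-v^*\|_\infty$. It exists because $\rho_0=H$, and it satisfies $\rho_j\le2\varrho$. Put $Y_a'=Y_{s,a}^{\hat v_j}-4\rho_j$, $b_a'=b(P_a,Y_a')$ and $w_a=w_j(s,a)$. Since $\|v-\hat v_j\|_\infty\le2\rho_j$,
\[
Y_a-8\rho_j\le Y_a'\le Y_a,\qquad\text{and so}\qquad b_a'\le b_a .
\]
Call action $a$ \emph{stable} if $b_a'\ge b_a/2$.

\emph{Stable actions.} For these, $y(b_a)\le Cw_a$ by \eqref{eq:prep}. Sample sizes never decrease, so $n_a\ge An_0w_a/\sum_{a'}w_{a'}$. Therefore
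\begin{equation}\label{eq:stable}
\Big(\iota\sum_{a\ \rm stable}\frac{y(b_a)^2}{n_a}\Big)^{1/2}\le C\sqrt{\zeta/A}\,\sum_aw_a .
\end{equation}
Every action satisfies $w_a\le Cy(\zeta+b_a^\circ)\le C(\sqrt\zeta+\sqrt{b_a^\circ}+b_a^\circ/\sqrt\p)$. From $b_a^\circ=E_a^\circ+\ell_a^\circ$ and \eqref{eq:mean},
\[
\sqrt{b_a^\circ}\le\sqrt{E_a^\circ}+C\lambda_a\omega_a,\qquad b_a^\circ\le E_a^\circ+C\sqrt{\bs}\,\lambda_a\omega_a .
\]
Hence $\sum_aw_a\le C(A\sqrt\zeta+\sqrt{AE^\circ}+E^\circ/\sqrt\p+\sqrt\kappa\,W)$. The right side of \eqref{eq:stable} is thus at most
\[
C\big(\beta+\sqrt{\beta M}+\sqrt{\zeta/\p}\,M+\sqrt{\zeta\kappa/A}\,W\big)\le CC_0^{-1/2}M .
\]
Here we used \eqref{eq:beta} and $\zeta\kappa/A\le\tau^2/C_0$.

\emph{Unstable actions.} Apply Lemma \ref{lem:dual}(i) with the distribution attaining $b_a'$. It gives $\ell_a\le b_a'+8\rho_j\lambda_a$. For unstable $a$, this implies $b_a\le2E_a+16\rho_j\lambda_a$. The total budget $B$ of the unstable actions is therefore at most $CHM$. Since $\zeta H\le\beta$,
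\[
\Big(\iota\sum_{a\ \rm unstable}\frac{y(b_a)^2}{n_a}\Big)^{1/2}\le\sqrt{\zeta B}+\sqrt{\zeta/\p}\,B\le C\sqrt{\beta M}+CC_0^{-1/2}M .
\]
Together with \eqref{eq:beta}, these three estimates prove \eqref{eq:goal}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The constant in the hypotheses of the theorem is chosen after all other constants in this appendix.

\subsection{The Hard Instances}

There is an absorbing state with reward $1$. There are also $S'=\lfloor(S-1)/2\rfloor$ \emph{decision states}, each with a twin that pays $1/2$ and returns to it. A leftover state, if any, is absorbing with reward $1$. Put $q_0=1/(\gamma H)\le1/19$. A decision state has actions of the following types, each with a gain $G$ and a break-even probability $\bar q$.
\begin{itemize}
\item A \emph{safe} action pays $1/2$ and stays. Set $G=\bar q=0$.
\item An \emph{exit} action with parameter $x$ pays $0$. It moves to the absorbing state with probability $x$ and otherwise stays. Set $G=\gamma H/2$ and $\bar q=q_0$.
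\item A \emph{coin} action with parameter $x$ pays $1$ and moves to the twin with probability $x$. Otherwise it pays $0$ and stays. Set $G=1$ and $\bar q=1/2$.
\end{itemize}
Let $v_0$ equal $H/2$ on decision states and twins, and $H$ elsewhere. Suppose the adversary replaces the parameters at $s$ by $(q_a)$. Let $p_e$ and $p_t$ be the resulting probabilities, under $\pi$, of exiting and of moving to the twin. Summing the Bellman residual of $v_0$ over the visits to $s$ shows that the value at $s$ is
\begin{equation}\label{eq:val}
\frac H2+\frac{\sum_a\pi(a|s)\,G_a(q_a-\bar q_a)}{1-\gamma+\gamma p_e+\gamma(1-\gamma)p_t}.
\end{equation}
We call the numerator the \emph{drift}. If $p_e\le2q_0$, the denominator is at most $4/H$.

Let $d(q,x)=D({\rm Ber}(q)\|{\rm Ber}(x))$. Since $\phi(t)\asymp(t-1)^2$ on $[0,4]$, for $q_0/2\le q<x\le3/4$ we have
\begin{equation}\label{eq:d}
d(q,x)\asymp\frac{(x-q)^2}{x},\qquad 0\le-\partial_qd\le C\,\frac{x-q}{x}\log H,\qquad \partial_xd\ge\frac{d}{x-q}\ge c\,\frac{x-q}{x}.
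\end{equation}
The second bound uses $|\phi'(t)|\le\log(1/t)$ for $t\le1$. The third uses convexity in $x$.

Define
\[
\varsigma=H^{-1}+\bs,\qquad \Delta_0=200\epsilon/H,\qquad \Delta=2\Delta_0/(\gamma H)\le q_0/2,\qquad J=\lceil\sigma/d(2q_0,3/4)\rceil\le A/2 .
\]
Then $\Delta\asymp\tau\sqrt\varsigma$, $J\asymp1+\sigma$ and $\sigma/J\asymp\bs$. For $q\in[q_0/2,2q_0]$ and $\sigma'\in[\sigma/2,\sigma]$, the equation $Jd(q,x)=\sigma'$ has a unique solution $x\in(q,3/4]$. Considering the cases $x\le2q$ and $x>2q$ in \eqref{eq:d} gives
\begin{equation}\label{eq:x}
x\asymp\varsigma,\qquad (x-q)/x\asymp\sqrt{\bs/\varsigma}.
\end{equation}
Each decision state will have $J$ exit actions with such a parameter, called \emph{anchors}. They satisfy Assumption \ref{as} because $\p\le c\varsigma$.

\subsection{The First-Order Term and Non-Adaptive Sampling}

Define $x_\pm$ by $Jd(q_0\pm\Delta,x_\pm)=\sigma$. Give each decision state a hidden sign, one safe action, and $J$ anchors with parameter $x_+$ or $x_-$ according to the sign. All other actions are exit actions with parameter $0$.

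Suppose $\pi$ puts weight $u$ on the exit actions at $s$. The adversary can ensure $p_e\le u(q_0\pm\Delta)$, and the value increases with $p_e$. Hence
\[
v^\pi(s)\le\frac H2+f_\pm(u),\qquad f_\pm(u)=\frac{\pm u\Delta_0}{1-\gamma+\gamma u(q_0\pm\Delta)} .
\]
Under the minus sign, the safe action earns $H/2$, while $f_-(u)\le-H\Delta_0/3$ for $u\ge1/2$. Under the plus sign, the uniform policy on the anchors earns $H/2+f_+(1)$, by convexity of $d(\cdot,x_+)$. Moreover, $f_+(1)-f_+(u)\ge H\Delta_0/12$ for $u\le1/2$. An $\epsilon$-optimal policy therefore reveals every sign.

By \eqref{eq:d} and implicit differentiation, $|x_+-x_-|\le C\Delta\log H$. One anchor sample thus carries KL information at most $C\Delta^2\varsigma^{-1}\log^2H\le C\tau^2\log^2H$. Compare the all-minus instance with the instance in which only the sign at $s$ is flipped. By the chain rule and Pinsker's inequality, the expected number of anchor samples at $s$ in the all-minus instance is at least $c/(\tau\log H)^2$. Summing over $s$ gives the first term of (i).

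A non-adaptive plan must meet this requirement for every placement of the $J$ anchors among the $A-1$ exit actions, because the rewards do not depend on the placement. This multiplies the bound by $(A-1)/J$ and proves (ii).

For (iii), use the same construction with $J=\lceil\sigma/d_\p\rceil$, where $d_\p=d(q_0+\Delta,1-\p)\le\log(1/\p)$. Since $\sigma\ge d_\p^2$, we have $d_\p-1\le\sigma/J\le d_\p$. Let $\vartheta=\log(x/(1-x))$. For $x\in[1/2,1-\p]$ and $|q-q_0|\le\Delta$, the KL divergence satisfies
\[
\partial_\vartheta d=x-q\ge1/3,\qquad |\partial_qd|\le C\log(H/\p).
\]
It follows that $0\le\vartheta_+-\vartheta_-\le C\Delta\log(H/\p)\le1$ and $\p\le1-x_\pm\le C\p$. One anchor sample now carries information at most $C\p\Delta^2\log^2(H/\p)$, which gives (iii).

\subsection{The Second-Order Term}

We may assume that $A$ exceeds a large constant, since otherwise the first term of (i) dominates the second up to a constant.

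\paragraph{Construction.}
All actions other than the anchors are now \emph{candidates}. They are exit actions if $\nu=H$ and coin actions if $\nu=1$. In both cases $G^2\bar q\asymp\nu$.

Suppose the anchors satisfy $Jd(q_0,x)\in[\sigma/2,\sigma]$. By \eqref{eq:d}, \eqref{eq:x} and $\tau\le\sqrt{\bs}$, moving all of them to $q_0-\Delta$ instead of $q_0$ costs an additional budget of at most
\[
B:=C\tau\sqrt{\sigma(1+\sigma)}\,\log H .
\]
For large constants $C_1$ and $K_0$, put $m_0=\lfloor A/(2K_0)\rfloor$ and
\[
\chi=\max\Big\{\frac{\Delta_0^2}{G^2\bar q},\frac{C_1B}{m_0}\Big\},\qquad t=\sqrt{\chi\bar q},\qquad m=\Big\lceil\frac{C_1B}{\chi}\Big\rceil\le m_0,\qquad K=\Big\lfloor\frac A{2m}\Big\rfloor\ge K_0 .
\]
Then $Gt\ge\Delta_0$. Recall that $\tau\le\epsilon H^{-3/2}$, $\epsilon\le c\sqrt{\bs}$ and $\sigma\le cA$. These bounds ensure that $t\le\bar q/2$ and that $m\chi/\sigma$ is below any prescribed constant. Let $d_1=d(\bar q,\bar q+t)$ and $d_2=d(\bar q-t,\bar q+t)$. Both have order $\chi$, so we can arrange that $2B\le md_1\le\sigma/2$. Fix a constant $\alpha\in(0,1)$ with $\alpha d_2\le d_1/2$.

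At each decision state, form $m$ groups of $K$ candidates. In each group, one candidate, chosen uniformly and independently, is \emph{good} and has parameter $\bar q+t$. Every other candidate, in a group or not, is \emph{bad} and has parameter $\bar q-t$. The anchors have the parameter $x$ that solves $Jd(q_0,x)=\sigma-md_1$.

Pushing all anchors and good candidates strictly below break-even costs more than $\sigma$. By the minimax theorem $\T v_0\ge v_0$, and so $v^*(s)\ge H/2$.

\paragraph{Few groups are resolved.}
Call a group \emph{resolved} if, given the algorithm's transcript, some member is good with posterior probability above $3/4$. We use the change of measure of \cite{auer}.

Fix a group. Let $\mathbb P_a$ be the law of the transcript when its member $a$ is good, and let $\mathbb P_0$ be the law when no member is good. Stop the algorithm if it requests more than $n_1$ samples from this group. Let $F_a$ be the event that it is not stopped and that $a$ has posterior probability above $3/4$. The events $F_a$ are disjoint. Since squared Hellinger distance is at most KL divergence,
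\[
\sum_a\mathbb P_a(F_a)\le\sum_a\big(2\mathbb P_0(F_a)+2\,{\rm KL}(\mathbb P_0\|\mathbb P_a)\big)\le2+C\chi n_1 .
\]
The probability that the group is resolved with at most $n_1$ samples is therefore at most $\frac4{3K}(2+C\chi n_1)$. This is at most $\alpha/10$ if $K_0$ is large and $n_1=cK/\chi$.

Suppose the algorithm uses at most $\alpha S'mn_1/10\asymp SA/\chi$ samples. Then at most a fraction $\alpha/10$ of all groups receive more than $n_1$ samples. The expected fraction of resolved groups is thus at most $\alpha/5$. By Markov's inequality, with probability at least $4/5$ some decision state $s$ has at most $\alpha m$ resolved groups.

\paragraph{The output is then suboptimal.}
Condition on such a transcript. Let $u$ be the weight that the output policy puts on the unresolved groups at $s$. The weight on their bad members lies in $[0,u]$ and has conditional mean at least $u/4$. It is therefore at least $u/8$ with probability at least $1/7$. On this event, consider two replies of the adversary.
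\begin{enumerate}
\item Move the anchors and the good candidates to break-even. This costs exactly $\sigma$, and the drift is at most $-Gtu/8$.
\item Move the anchors to $q_0-\Delta$ and the good candidates of resolved groups to $\bar q-t$. This costs at most $\sigma-md_1+B+\alpha md_2\le\sigma$, and the drift is at most $-\Delta_0+2Gtu$.
\end{enumerate}
Use the first reply if $Gtu\ge\Delta_0/4$ and the second otherwise. In either case the drift is at most $-\Delta_0/32$ and $p_e\le2q_0$. By \eqref{eq:val},
\[
v^\pi(s)\le H/2-H\Delta_0/128<v^*(s)-\epsilon .
\]
The algorithm thus fails with probability at least $4/35>0.1$. Hence $N^*\ge cSA/\chi\ge cSA\min\{\nu H^2/\epsilon^2,A/B\}$, which gives the second term of (i).\qed

\section{Proofs of Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:dual}}

With $t=dQ/dP$ and $u=\mu-\lambda Y$, the left side of (i) equals $P[\phi(t)+\phi^*(u)-ut]$. The supremum defining $\phi^*(u)$ is attained at $t_u=g(u)^{2/k}$.

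If $t_u>0$, the integrand equals $t_u^k\phi(t/t_u)$. Indeed, both expressions have second derivative $t^{k-2}$ in $t$, and both vanish at $t_u$ together with their first derivatives. The ratio $\phi(z)/(z^{k/2}-1)^2$ extends to a positive continuous function on $[0,\infty)$, and it stays bounded away from zero as $z\to\infty$. The integrand is therefore at least $c(t^{k/2}-g(u))^2$. If $t_u=0$, then $k>1$ and $u\le-1/(k-1)$, so the integrand is at least $t^k/(k(k-1))$. This proves the inequality. The Hellinger bound follows by taking $\lambda=\mu=0$ and using $|t^{k/2}-1|\ge|\sqrt t-1|$.

Lagrange duality for the constraint $Q[1]=1$ gives
\[
\sup_\mu\ell(\lambda,\mu)=\min_{Q\ll P}\{D(Q\|P)+\lambda Q[Y]\}.
\]
Part (ii) follows from the minimax theorem on the compact simplex.

For (iii), dualize the budget constraint with multiplier $1/\Lambda$. Slater's condition holds because $\sigma>0$. The multiplier $0$ is recovered as $\Lambda\to\infty$, since $D(\cdot\|P)$ is bounded on $\{Q\ll P\}$.

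For (iv), the minimax theorem provides $Q\in\mathcal P_s$ with $Q_a[Y^v_{s,a}]\le\T v(s)-v(s)\le0$ for all $a$.\qed

\subsection{Proof of Lemma \ref{lem:tv}}

Let $P^\circ$ be $P$ or $\hat P$, as appropriate, and let $Q$ be a stationary worst-case kernel for $\pi$ in that model. Put $X=r(s,a,s')+\gamma v(s')\in[0,H]$. Let $m(s)$ and $\Sigma(s)$ be the mean and variance of $X$ under $(\pi,Q)$.

Entrywise, $P\le2P^\circ\le4Q+4(\sqrt{P^\circ}-\sqrt Q)^2$. Lemma \ref{lem:dual}(i) therefore gives $\Var_{P_{s,a}}(X)\le4\Var_{Q_{s,a}}(X)+C\bs H^2$. Using $\sqrt\Sigma\le\sqrt H+\Sigma/\sqrt H$, we obtain
\[
\tau\omega^{v,\pi}\le C\tau(\sqrt\Sigma+\sqrt{\bs}\,H)\le C'(\epsilon/H+\epsilon\Sigma/H^2),
\]
where $C'$ depends only on $k$. Thus $v\le m+f$ with $f=C'\theta(\epsilon/H+\epsilon\Sigma/H^2)+e$.

Let $Q^\pi$ be the state transition matrix and let $R=(I-\gamma Q^\pi)^{-1}$. Then $v$ exceeds the value of $\pi$ in this model by at most $Rf$. Since $X^2\le\gamma v(s')^2+2H$ and $v^2-m^2\le2Hf$,
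\[
\Sigma\le\gamma Q^\pi v^2-v^2+2H+2Hf,\qquad\text{and so}\qquad R\Sigma\le2H^2+2HRf .
\]
Hence $Rf\le3C'\theta\epsilon+2C'\theta Rf+He$. For small $\theta$, this gives $Rf\le\epsilon/20+2He$.\qed

\subsection{Proof of Lemma \ref{lem:one}}

All functions are restricted to the support of $P$, where $\|f\|_\infty\le\|f\|_P/\sqrt\p$. Suppose $b<\infty$, and write $g=g(\mu-\lambda Y)$. Lemma \ref{lem:dual}(i) with $Q=Q_*$ gives $\|g-g_*\|_P^2\le CE$. Taking $\lambda=\mu=0$ gives $\|g_*-1\|_P^2\le Cb$. Factoring the differences of squares, we get
\begin{equation}\label{eq:norms}
\|g_*^2-1\|_P\le Cy(b),\qquad \|g^2-g_*^2\|_P\le C\sqrt{(1+b/\p)E}+CE/\sqrt\p .
\end{equation}

Apply Bernstein's inequality to all singletons and to all sets $\{Y\in I\}$ with $I$ an interval. There are at most $2S^2$ such nonempty sets, and each has probability at least $\p\ge\iota/n$. With probability at least $1-\eta'$, each of these sets $U$ satisfies
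\[
|(\hat P-P)(U)|\le C\sqrt{\iota^{1/3}P(U)/n} .
\]
Now let $f$ be a function of $Y$ with at most six monotone pieces. Its level sets are unions of at most six disjoint sets of the form $\{Y\in I\}$. Integrating over the levels and using Chebyshev's inequality,
\begin{equation}\label{eq:unif}
|(\hat P-P)[f]|\le C\sqrt{\frac{\iota^{1/3}}n}\int_0^{\|f\|_P/\sqrt\p}\min\Big\{1,\frac{\|f\|_P}t\Big\}\,dt\le C\sqrt\zeta\,\|f\|_P .
\end{equation}
The singleton bounds, together with \eqref{eq:unif} for $f=Y-P[Y]$, prove (i).

Every function $g(\mu-\lambda Y)^2-g(\mu'-\lambda'Y)^2$ has at most six monotone pieces. For $k=1$, its derivative in $Y$ changes sign at most once. For $k>1$, the derivative has the sign of
\[
(\lambda')^{k-1}\big(1+(k-1)(\mu'-\lambda'Y)\big)_+-\lambda^{k-1}\big(1+(k-1)(\mu-\lambda Y)\big)_+ ,
\]
which is piecewise linear with at most three pieces.

Let $(\lambda',\mu')$ run through a maximizing sequence for $\ell$. Its excess tends to zero by Lemma \ref{lem:dual}(ii), so $g(\mu'-\lambda'Y)\to g_*$. Thus \eqref{eq:unif} also holds for $f=g^2-g_*^2$, including the case $g=1$. Since $\hat\ell-\ell-\xi=(P-\hat P)[g^2-g_*^2]/k$, the bounds \eqref{eq:norms} give the first displayed inequality in (ii). They also give $|\xi|\le C\sqrt\zeta\,y(b)\le b/4+C\zeta$.

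For large $C_0$, the inequality just proved implies $\hat\ell\le b+\xi-E/2+C\zeta(1+b/\p)$. It also shows that $\hat\ell\to b+\xi$ along the maximizing sequence. Hence
\[
b+\xi\le\hat b\le b+\xi+C\zeta(1+b/\p),\qquad \hat b-\hat\ell\ge E/2-C\zeta(1+b/\p).
\]
Since $\zeta/\p\le1/C_0$, these bounds give the remaining claims of (ii).\qed

\end{document}
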